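\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\suc}{succ}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
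\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\title[Exact Linearizations of Binary Polynomials with Prescribed Signs]{Exactness of Arbitrary Linearizations of Polynomials over Binary Variables with Prescribed Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linearization of a polynomial over binary variables expresses its monomials as products of smaller ones, possibly using additional monomials.
Hojny, Pfetsch and Walter characterized when the resulting relaxation is integral, assuming that the linearization is simple, i.e., that each monomial is expressed in only one way.
We remove this assumption, and we allow the signs of any of the nonlinear coefficients to be prescribed.
For every such sign pattern, we characterize the linearizations that are exact for all polynomials having these signs, and we show that exactness is equivalent to dual integrality.
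An exact linearization exists if and only if the pattern avoids two kinds of signed cycles, and then there is one of polynomial size.
This unifies and strictly extends the known results for $\gamma$-acyclic hypergraphs and for balanced matrices.
Non-simple linearizations are exact for more patterns than simple ones, but not if all signs are free, which answers a question of Hojny, Pfetsch and Walter.
\end{abstract}
\maketitle

\noindent\textbf{Keywords:} polynomial optimization, linearization, ideal clutters, total dual integrality

\section{Introduction}

Let $[n] \define \{1,\dots,n\}$, let $\cS$ be the set of one-element subsets of $[n]$, and let $\cT$ be a set of larger subsets, called \emph{target monomials}.
For $a \in \R^{\cS \cup \cT}$, we consider the problem
\begin{equation}\label{eq:poly}
  \min \Big\{ \sum_{m \in \cS \cup \cT} a_m \prod_{i \in m} x_i \;:\; x \in \{0,1\}^n \Big\}.
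\end{equation}
The \emph{standard linearization} replaces each product by a variable $y_m$ and links $y_m$ to its factors by linear inequalities.
Stronger relaxations arise if a monomial is written as a product of other monomials, which need not be targets.
For instance, one may linearize $y_{\{1,2,3\}} = y_{\{1,2\}} \cdot x_3$, or $y_{\{1,2,3\}} = x_1 \cdot y_{\{2,3\}}$, or both.

Hojny, Pfetsch and Walter~\cite{HPW} studied \emph{simple} linearizations, which use one such equation per monomial.
Their main theorem says that the relaxation projects to an integral polytope if and only if the part of an associated digraph that is reachable from the targets has no undirected cycle.
Two things lie outside the scope of this theorem.
The first is the use of several equations for one monomial.
The second is the signs of the coefficients.
Integrality means that the relaxation solves~\eqref{eq:poly} for all choices of signs, whereas the signs of a given polynomial are known, and they can make cycles harmless.
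In this paper, we give a characterization that covers all linearizations and all sign patterns.

\subsection{Literature Review}

Most exactness results concern the \emph{multilinear polytope}, the convex hull of the vectors $(\prod_{i \in m} x_i)_{m \in \cS \cup \cT}$ for binary $x$, and hence ignore signs.
The standard linearization describes this polytope if and only if the hypergraph $\cT$ is Berge-acyclic~\cite{BCR,DK18}.
Del Pia and Khajavirad~\cite{DK18} showed that adding their flower inequalities gives a description if and only if $\cT$ is $\gamma$-acyclic.
The same hypergraphs are those that admit an integral simple linearization~\cite{HPW}; a note in~\cite{HPW} points out that its results were essentially obtained earlier in~\cite{DK21}.
With other types of inequalities, Del Pia and Khajavirad obtained a polynomial-size extended formulation for $\beta$-acyclic hypergraphs~\cite{DK24}, and a relaxation of size exponential in the degree that is exact precisely for $\alpha$-acyclic hypergraphs~\cite{DK25}.
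Cutting planes that arise from cycles include the odd $\beta$-cycle inequalities~\cite{DD21} and the recent spanning-tree inequalities~\cite{DeDG}.

Khajavirad~\cite{Kha} proved that the extended flower inequalities imply every recursive McCormick linearization.
Schutte and Walter~\cite{SW} extended this to more general linearizations and showed that the intersection of all their projected relaxations equals the extended flower relaxation.
These papers compare relaxations with each other, but do not determine when a given one is exact.

For prescribed signs, the closest results concern the standard linearization.
It is exact if all nonlinear coefficients are negative~\cite{Rhys}.
Crama~\cite{Crama} and Buchheim, Crama and Rodr\'iguez-Heck~\cite{BCR} showed that, in general, its exactness for a sign pattern amounts to balancedness of a $0/{\pm}1$ matrix.
This condition fails as soon as a positive and a negative monomial share two variables, which is a situation in which additional monomials help.
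We are not aware of a signed characterization for linearizations with additional monomials, even simple ones, or for the flower relaxation.

\subsection{Contribution and Outline}

Section~\ref{sec:lin} introduces sign patterns and describes which flower-type inequalities a linearization implies.
Section~\ref{sec:exact} contains our main result, Theorem~\ref{thm:main}, which characterizes exactness of an arbitrary linearization for an arbitrary sign pattern and shows that it is equivalent to dual integrality.
The main theorem of~\cite{HPW} treats the case of simple linearizations and free signs, and the signed result of~\cite{BCR} treats the case of the standard linearization.
The hypergraphs in our theorem need not be acyclic in any sense, so the gluing arguments of~\cite{DK18,HPW} are not available.
We use Lehman's theorem on minimally nonideal clutters instead, and then prove a Hall-type packing theorem.

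In Section~\ref{sec:exist}, we determine the sign patterns that admit an exact linearization and construct one of polynomial size (Theorem~\ref{thm:exist}).
Two constraints per monomial always suffice and are sometimes necessary.
If all signs are free, one suffices, which answers the question posed in the outlook of~\cite{HPW}.
Section~\ref{sec:alg} shows that~\eqref{eq:poly} can be solved in polynomial time for all these patterns.
It also shows that testing integrality of a given linearization, which takes linear time in the simple case~\cite{HPW}, is $\mathsf{coNP}$-complete in general.
We close with open questions.

\section{Linearizations, Sign Patterns and Derivations}\label{sec:lin}

We follow the terminology of~\cite{HPW}.
A \emph{monomial} is a nonempty subset of $[n]$, and it is \emph{proper} if it is not in $\cS$.
A \emph{linearization} $\cL = (n,\cM,\cA)$ consists of a set $\cM \supseteq \cS$ of monomials and a set $\cA$ of \emph{AND-constraints}.
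Each $\cC \in \cA$ is a subset of $\cM$ whose \emph{resultant} $\bigcup \cC$ lies in $\cM \setminus \cC$.
Every proper monomial in $\cM$ must be the resultant of at least one constraint, and $\cL$ is \emph{simple} if there is always exactly one.
The digraph $D(\cL)$ has node set $\cM$ and an arc from $\bigcup \cC$ to $m$ whenever $m \in \cC \in \cA$.
We write $\suc(m)$ for the set of nodes reachable from $m$, including $m$.
By induction on $|m|$, we have $\{i\} \in \suc(m)$ for all $i \in m$.

It is convenient to use the complemented variables $w_m = 1 - y_m$.
In these variables, the usual relaxation of $\cL$ is the polytope $W(\cL) \subseteq \R^{\cM}$ defined by
\begin{subequations}\label{eq:sys}
\begin{alignat}{2}
  0 \le w_m &\le 1 &\qquad& \text{for all } m \in \cM, \label{eq:bound}\\
  w_m &\le w_{\bigcup \cC} && \text{for all } \cC \in \cA \text{ and } m \in \cC, \label{eq:up}\\
  w_{\bigcup \cC} &\le \sum_{m \in \cC} w_m && \text{for all } \cC \in \cA. \label{eq:down}
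\end{alignat}
\end{subequations}
For $X \subseteq [n]$, let $\chi^X_m \define 1$ if $m \cap X \ne \varnothing$ and $\chi^X_m \define 0$ otherwise.
If $X$ is the set of zero entries of a binary vector $x$, then $\chi^X_m = 1 - \prod_{i \in m} x_i$.
All vectors $\chi^X$ lie in $W(\cL)$.
Conversely, induction on $|m|$ shows that every point of $W(\cL)$ whose singleton coordinates are binary is of this form.

\begin{definition}
A \emph{sign pattern} is a pair $\sigma = (\cT^+,\cT^-)$ of sets of proper monomials, not necessarily disjoint.
We write
\[
  \cT \define \cT^+ \cup \cT^-, \qquad \cP \define \cS \cup \cT^+, \qquad \cN \define \cS \cup \cT^-.
\]
A vector $a \in \R^{\cS \cup \cT}$ \emph{conforms} to $\sigma$ if $a_m > 0$ implies $m \in \cP$ and $a_m < 0$ implies $m \in \cN$.
A linearization $\cL$ with $\cT \subseteq \cM$ is \emph{exact for $\sigma$} if every conforming $a$, extended by zeros, satisfies
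\[
  \max \{ a^\top w : w \in W(\cL) \} = \max \{ a^\top \chi^X : X \subseteq [n] \}.
\]
\end{definition}

Exactness thus means that the LP bound equals the optimal value of~\eqref{eq:poly} for all conforming~$a$.
The signs of the linear terms and of the monomials in $\cT^+ \cap \cT^-$ are free.
In particular, $\cL$ is exact for $(\cT,\cT)$ if and only if the projection of $W(\cL)$ onto the coordinates in $\cS \cup \cT$ is an integral polytope.
As in~\cite{HPW}, we then call $\cL$ \emph{integral with respect to $\cT$}.

A \emph{cover} of $p \in \cP$ is a set $\cQ \subseteq \cN$ with $p \subseteq \bigcup \cQ$.
It is \emph{minimal} if no proper subset is a cover of $p$.
Every $\chi^X$ satisfies the \emph{cover inequality}
\begin{equation}\label{eq:cover}
  w_p \le w(\cQ) \define \sum_{q \in \cQ} w_q .
\end{equation}
These are the extended flower inequalities~\cite{Kha,SW} whose coefficients conform to $\sigma$, together with some trivial ones.

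A \emph{derivation tree} of $\cL$ is a finite rooted tree with labels in $\cM$ in which each non-leaf node, say with label $m$, is of one of two types.
An \emph{up-node} has a single child, labeled $\bigcup \cC$ for some $\cC \in \cA$ with $m \in \cC$.
A \emph{down-node} has one child for each member of some $\cC \in \cA$ with $\bigcup \cC = m$, labeled by that member.
By induction, the label of the root is contained in the union of the labels of the leaves.
A minimal cover $\cQ$ of $p$ is \emph{derivable} if there is a derivation tree with root label $p$ whose leaves are labeled bijectively by $\cQ$.
A minimal cover of a singleton $\{i\}$ has the form $\{q\}$ with $i \in q$, and it is always derivable since $\{i\} \in \suc(q)$.
The next lemma generalizes~\cite[Lemma~6]{SW}; particular derivation trees also appear in the proof of~\cite[Theorem~9]{SW}.

\begin{lemma}\label{lem:derive}
Let $\cQ$ be a minimal cover of $p \in \cP$.
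If $\cQ$ is derivable, then~\eqref{eq:cover} is a sum of inequalities of types~\eqref{eq:up} and~\eqref{eq:down}.
Otherwise, \eqref{eq:cover} is not valid for $W(\cL)$.
\end{lemma}

\begin{proof}
For the first statement, add~\eqref{eq:up} for all up-nodes and~\eqref{eq:down} for all down-nodes.

Suppose that $\cQ$ is not derivable, and let $k \define |\cQ|$.
For $m \in \cM$, let $\ell(m)$ be the least number of leaves of a derivation tree with root label $m$ and all leaf labels in $\cQ$, where repetitions are allowed and $\ell(m) = \infty$ if there is no such tree.
Then $\ell$ satisfies~\eqref{eq:up} and~\eqref{eq:down}, so $w_m \define \min\{1, \ell(m)/(k+1)\}$ defines a point of $W(\cL)$.
By minimality of $\cQ$, every such tree with root label $p$ has all members of $\cQ$ among its leaf labels.
Since $\cQ$ is not derivable, one of them is repeated.
Hence $\ell(p) \ge k+1$, and $w_p = 1 > k/(k+1) = w(\cQ)$.
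\end{proof}

\begin{example}\label{ex:run}
Our running example has $n = 4$ and, writing $12$ for $\{1,2\}$ and so on,
\[
  \cT^+ = \{12,\, 23,\, 34,\, 14,\, 1234\}, \qquad \cT^- = \{123\}.
\]
Figure~\ref{fig:run} shows a linearization in which $123$ is the resultant of both $\{1,2,3\}$ and $\{12,23\}$.
Each $p \in \cT^+$ has two minimal covers: its singletons, and either $\{123\}$ or $\{123,4\}$.
All of them are derivable.
For instance, for the cover $\{123,4\}$ of $34$ we go down from $34$ to $3$ and $4$, and then up from $3$ to $123$.
\end{example}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners,inner sep=2.5pt,font=\footnotesize}]
  \node (1) at (0,0) {$1$};
  \node (2) at (2,0) {$2$};
  \node (3) at (4,0) {$3$};
  \node (4) at (6,0) {$4$};
  \node (12) at (1.1,1) {$12^+$};
  \node (23) at (2.9,1) {$23^+$};
  \node (34) at (5,1) {$34^+$};
  \node (14) at (3,-1) {$14^+$};
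  \node (123) at (2,2.3) {$123^-$};
  \node (1234) at (5,3) {$1234^+$};
  \foreach \a/\b in {12/1,12/2,23/2,23/3,34/3,34/4,14/1,14/4,123/2,1234/123}
    {\draw[->,thick] (\a) -- (\b);}
  \draw[->,thick] (123) to[bend right=35] (1);
  \draw[->,thick] (123) to[bend left=35] (3);
  \draw[->,thick] (1234) to[bend left=20] (4);
  \draw[->,thick,dashed] (123) -- (12);
  \draw[->,thick,dashed] (123) -- (23);
\end{tikzpicture}
\caption{The digraph for Example~\ref{ex:run}. The second constraint of $123$ is dashed.}
\label{fig:run}
\end{figure}

\section{Exactness of Linearizations}\label{sec:exact}

We first state the characterization and specialize it to simple linearizations.
Sufficiency and necessity are then proved in separate subsections.

\subsection{Characterization of Exactness}

\begin{definition}
A sign pattern $(\cT^+,\cT^-)$ is \emph{$\gamma$-balanced} if it has neither of the following properties.
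\begin{enumerate}[label=(\Alph*)]
\item\label{A} There are $p \in \cT^+$ and $q,q' \in \cT^-$ with $q \cap q' \ne \varnothing$ such that neither of $p \cap q$ and $p \cap q'$ contains the other.
\item\label{B} There are distinct $i_1,\dots,i_k \in [n]$ with $k \ge 3$, a set $J \subseteq [k]$ of odd cardinality, and monomials $m_j \in \cT^+$ for $j \in J$ and $m_j \in \cT^-$ for $j \in [k] \setminus J$, such that $m_j \cap \{i_1,\dots,i_k\} = \{i_j,i_{j+1}\}$ for all $j \in [k]$, where $i_{k+1} \define i_1$.
\end{enumerate}
\end{definition}

For the pattern $(\cT,\cT)$, Property~\ref{A} describes a $\gamma$-cycle of length three and Property~\ref{B} a $\beta$-cycle.
This pattern is therefore $\gamma$-balanced if and only if $\cT$ is $\gamma$-acyclic, see Fagin~\cite{Fagin}.

The situation in~\ref{A} cannot occur if one of $p$, $q$, $q'$ is a singleton.
Hence, in the absence of~\ref{A}, the following holds for every $p \in \cP$:
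\begin{equation}\label{eq:laminar}
  \parbox{0.8\textwidth}{the sets $p \cap q$ with $q \in \cN$ form a laminar family, and the members of each minimal cover of $p$ are pairwise disjoint.}
\end{equation}
Here, \emph{laminar} means that any two of the sets are disjoint or nested.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\sigma = (\cT^+,\cT^-)$ be a sign pattern and let $\cL = (n,\cM,\cA)$ be any linearization with $\cT \subseteq \cM$.
Then the following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{i} $\cL$ is exact for $\sigma$.
\item\label{ii} $\sigma$ is $\gamma$-balanced, and every minimal cover of every $p \in \cT^+$ is derivable in $\cL$.
\item\label{iii} For every integral conforming vector $a$, the dual of maximizing $a^\top w$ subject to~\eqref{eq:sys} has an integral optimal solution.
\end{enumerate}
\end{theorem}

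Taking all proper monomials of $\cM$ as both $\cT^+$ and $\cT^-$, we see that for every linearization, $W(\cL)$ is integral if and only if~\eqref{eq:sys} is totally dual integral.
For simple linearizations, the derivability condition can be read off the digraph.

\begin{corollary}\label{cor:simple}
A simple linearization $\cL$ with $\cT \subseteq \cM$ is exact for $\sigma$ if and only if $\sigma$ is $\gamma$-balanced and
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{a} for all $p \in \cT^+$ and $i \in p$, there is only one path from $p$ to $\{i\}$ in $D(\cL)$, and
\item\label{b} $p \cap q \in \suc(p) \cap \suc(q)$ for all $p \in \cT^+$ and $q \in \cT^-$ with $p \cap q \ne \varnothing$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\sigma$ be $\gamma$-balanced and $p \in \cT^+$.
We show that~\ref{a} and~\ref{b} hold for $p$ if and only if all minimal covers of $p$ are derivable.

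Assume~\ref{a} and~\ref{b}, and let $\cQ$ be a minimal cover of $p$.
Expand $p$ by down-nodes until all leaves are singletons.
By~\ref{a}, the labels of the children of each node partition its label.
The sets $p \cap q$ with $q \in \cQ$ are labels of this tree by~\ref{b}, and they partition $p$ by~\eqref{eq:laminar}.
Cut the tree off at these nodes, and join each $p \cap q$ to $q$ by a chain of up-nodes, which is possible by~\ref{b}.
This derives $\cQ$.

Conversely, consider a tree with the fewest nodes that derives a minimal cover $\cQ$ of $p$.
Suppose that the child of an up-node with label $m$ is a down-node.
Since $\cL$ is simple, both nodes use the same constraint, so a grandchild is labeled $m$ as well.
Replacing the subtree of the up-node by that of the grandchild gives a smaller tree.
Its leaf labels are distinct members of $\cQ$ that cover $p$, so it also derives $\cQ$, a contradiction.
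Thus, on each path from the root, all down-nodes precede all up-nodes.
Note also that the child of an up-node is never a singleton.

If $\cQ$ consists of the singletons of $p$, the tree therefore has no up-nodes.
Its leaves then correspond to the paths from $p$ to singletons in $D(\cL)$, which gives~\ref{a}.
For~\ref{b}, let $\cQ$ consist of $q$ and the singletons of $p \setminus q$.
Let $m$ be the first label of the maximal, possibly trivial, chain of up-nodes leading to the leaf $q$.
Then $m \in \suc(p) \cap \suc(q)$, and $m$ covers $p$ together with the singletons of $p \setminus q$.
Hence $m = p \cap q$.
\end{proof}

For the standard linearization and disjoint $\cT^+$ and $\cT^-$, the corollary says that~\ref{B} must fail and that $|p \cap q| \le 1$ must hold for all $p \in \cT^+$ and $q \in \cT^-$.
This is the balancedness condition of~\cite{BCR}.

\subsection{Sufficiency}

We show that~\ref{ii} implies~\ref{i} and~\ref{iii}, using two classical results.
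A $0/1$ matrix is \emph{balanced} if it has no square submatrix of odd order with exactly two ones in each row and each column.

\begin{theorem}[Berge~\cite{Berge}; Fulkerson, Hoffman and Oppenheim~\cite{FHO}]\label{thm:balanced}
If $B$ is a balanced $0/1$ matrix, then the polytope $\{v : Bv \ge \mathbf{1},\ \mathbf{0} \le v \le \mathbf{1}\}$ is integral.
\end{theorem}

A \emph{clutter} $\cH$ on a finite set $E$ is a family of subsets of $E$ none of which contains another.
It is \emph{ideal} if the polytope $\Pi(\cH) \define \{v \in [0,1]^E : \sum_{e \in H} v_e \ge 1 \text{ for all } H \in \cH\}$ is integral.
For disjoint $E_0,E_1 \subseteq E$, the minimal sets among the $H \setminus E_0$ with $H \in \cH$ and $H \cap E_1 = \varnothing$ form a clutter on $E \setminus (E_0 \cup E_1)$, called a \emph{minor} of $\cH$.
Its polytope is the face of $\Pi(\cH)$ obtained by fixing the coordinates in $E_0$ to $0$ and those in $E_1$ to $1$.

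\begin{theorem}[Lehman~\cite{Lehman}; see also~{\cite[Chapter~4]{Cor}}]\label{thm:lehman}
Let $\cH$ be a nonideal clutter all of whose proper minors are ideal.
Then $\cH$ is isomorphic to $\{\{1,\dots,t\},\{0,1\},\dots,\{0,t\}\}$ on $\{0,\dots,t\}$ for some $t \ge 2$, or $(1/r,\dots,1/r)$ is a vertex of $\Pi(\cH)$ for some integer $r \ge 2$.
\end{theorem}

Lehman's theorem has served as a tool for integrality proofs before, for instance for Steiner tree relaxations~\cite{AFGKS}.
Here it provides a fractional vertex that is constant on the connected components formed by the fractional negative monomials.
The next lemma shows that shrinking such components leaves a balanced matrix.

\begin{lemma}\label{lem:components}
Let $\sigma$ be $\gamma$-balanced, $U \subseteq [n]$ and $\cF \subseteq \cN$.
Let $G$ be the graph on $U \cap \bigcup \cF$ in which two nodes are adjacent if some member of $\cF$ contains both, and let $\cK$ be the set of node sets of its connected components.
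\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $p \in \cP$ meets $K \in \cK$, then $p \cap K \subseteq q$ for some $q \in \cF$.
\item The matrix $B \in \{0,1\}^{\cP \times \cK}$ with $B_{p,K} = 1$ if and only if $p \cap K \ne \varnothing$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
For each edge of $G$, choose a member $q$ of $\cF$ containing it.
Then $q \in \cT^-$, and $q \cap U$ is a clique of $G$.
If the edge lies on an induced path, $q$ thus contains no further node of this path and no node of another component.

(1) By~\eqref{eq:laminar}, the maximal sets among the $p \cap q$ with $q \in \cF$ are pairwise disjoint.
We call them blocks.
Every node of $G$ that lies in $p$ lies in a block.
Suppose that $p \cap K$ meets two blocks, and take a shortest path in $G$ whose ends lie in different blocks.
This path is induced.
It has at least three nodes, since adjacent nodes in $p$ lie in the same block.
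No inner node lies in $p$, since its block would differ from that of one of the ends.
The monomials chosen for the edges of the path, together with $p$, now establish~\ref{B} with $|J| = 1$, a contradiction.

(2) Otherwise there are an odd $h \ge 3$, distinct $K_1,\dots,K_h \in \cK$ and $p_1,\dots,p_h \in \cP$ such that, among these components, $p_j$ meets exactly $K_j$ and $K_{j+1}$, with indices modulo $h$.
In particular, $p_j \in \cT^+$.
Let $R_j$ be a shortest path in $G$ from $p_{j-1} \cap K_j$ to $p_j \cap K_j$, possibly a single node.
It is induced, only its first node lies in $p_{j-1}$, and only its last node lies in $p_j$.
Hence, among the nodes of $R_1,\dots,R_h$, the monomial $p_j$ contains exactly the last node of $R_j$ and the first node of $R_{j+1}$.
The monomials chosen for the edges of these paths, together with $p_1,\dots,p_h$, establish~\ref{B} with $|J| = h$, again a contradiction.
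\end{proof}

\begin{proposition}\label{prop:ideal}
If $\sigma$ is $\gamma$-balanced, then the following polytope is integral:
\[
  \Pi \define \big\{ (z,w) \in [0,1]^{\cP} \times [0,1]^{\cN} : z_p + w(\cQ) \ge 1 \text{ for all } p \in \cP \text{ and all covers } \cQ \text{ of } p \big\}.
\]
\end{proposition}

\begin{proof}
We have $\Pi = \Pi(\cH)$ for the clutter $\cH$ on the disjoint union of $\cP$ and $\cN$ whose members consist of some $p \in \cP$ and a minimal cover of $p$.
Suppose that $\cH$ is not ideal, and apply Theorem~\ref{thm:lehman} to a nonideal minor with smallest ground set.
In the first alternative, any two elements of this minor lie in a common member of the minor, and hence in a common member of $\cH$.
Thus $\Pi$ has a non-integral vertex $(\bar z,\bar w)$ such that any two elements with fractional coordinates lie in a common member of $\cH$, or such that all fractional coordinates are equal.
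Let
\[
  \cZ \define \{q \in \cN : \bar w_q = 0\}, \qquad \cF \define \{q \in \cN : 0 < \bar w_q < 1\}, \qquad U \define [n] \setminus \bigcup \cZ .
\]
In the first alternative, the members of $\cF$ are pairwise disjoint by~\eqref{eq:laminar}.
So in both alternatives,
\begin{equation}\label{eq:equal}
  \bar w_q = \bar w_{q'} \quad \text{for all } q,q' \in \cF \text{ with } q \cap q' \ne \varnothing .
\end{equation}

Every $q \in \cF$ meets $U$.
Indeed, if $q \subseteq \bigcup \cZ$, then $q$ can be replaced by $\cZ$ in any cover.
We could then change $\bar w_q$ to any value in $[0,1]$ without leaving $\Pi$, which is impossible at a vertex.

Let $\cK$ and $B$ be as in Lemma~\ref{lem:components}.
For $q \in \cF$, let $K(q) \in \cK$ be the component containing $q \cap U$.
By~\eqref{eq:equal}, there is $\bar u \in [0,1]^{\cK}$ with $\bar w_q = \bar u_{K(q)}$ for all $q \in \cF$.
Let $\cP'$ be the set of those $p \in \cP$ that are covered by $\cZ \cup \cF$, and consider
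\[
  \Pi' \define \Big\{ (z,u) \in [0,1]^{\cP} \times [0,1]^{\cK} : z_p + \sum_{K \in \cK} B_{p,K}\, u_K \ge 1 \text{ for all } p \in \cP' \Big\}.
\]
Appending unit columns and deleting rows preserves balancedness.
So $\Pi'$ is integral by Lemma~\ref{lem:components}\,(2) and Theorem~\ref{thm:balanced}.

We claim that $(\bar z,\bar u) \in \Pi'$.
Let $p \in \cP'$.
For each component $K$ meeting $p$, Lemma~\ref{lem:components}\,(1) gives $q_K \in \cF$ with $p \cap K \subseteq q_K$, and hence $K(q_K) = K$.
These monomials and $\cZ$ form a cover of $p$ of $\bar w$-weight $\sum_K B_{p,K} \bar u_K$, which proves the claim.

Define the affine map $\varphi(z,u) \define (z,w)$ by $w_q \define u_{K(q)}$ for $q \in \cF$ and $w_q \define \bar w_q$ otherwise.
It maps integral points to integral points, and $(\bar z,\bar u)$ to $(\bar z,\bar w)$.
It also maps $\Pi'$ into $\Pi$.
To see this, let $\cQ$ be a cover of $p \in \cP$.
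If $\bar w_q = 1$ for some $q \in \cQ$, the inequality for $p$ and $\cQ$ holds.
Otherwise $\cQ \subseteq \cZ \cup \cF$, so $p \in \cP'$.
Every component meeting $p$ then equals $K(q)$ for some $q \in \cQ \cap \cF$, because the members of $\cZ$ miss $U$.
Hence $z_p + w(\cQ) \ge z_p + \sum_K B_{p,K} u_K \ge 1$.

It follows that $(\bar z,\bar w)$ is a convex combination of integral points of $\Pi$, a contradiction.
\end{proof}

For $\mu \colon 2^{[n]} \to \R_+$ and a monomial $m$, we write $\mu[m] \define \sum_{X} \mu(X) \chi^X_m$.

\begin{corollary}\label{cor:round}
Let $\sigma$ be $\gamma$-balanced and $w \in [0,1]^{\cN}$.
Then there is a probability distribution $\mu$ on $2^{[n]}$ with $\mu[q] \le w_q$ for all $q \in \cN$ and $\mu[p] \ge \min\{1, \min_{\cQ} w(\cQ)\}$ for all $p \in \cP$, where $\cQ$ ranges over the covers of $p$.
\end{corollary}

\begin{proof}
Let $z_p \define 1 - \min\{1,\min_{\cQ} w(\cQ)\}$.
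Then $(z,w) \in \Pi$, so $(z,w)$ is a convex combination of integral points $(z',w')$ of $\Pi$.
For each of them, let $X \define [n] \setminus \bigcup \{q \in \cN : w'_q = 0\}$.
Clearly, $\chi^X_q \le w'_q$ for all $q \in \cN$.
If $p \in \cP$ misses $X$, it has a cover of $w'$-weight zero, so $z'_p = 1$.
Hence $\chi^X_p \ge 1 - z'_p$ for all $p \in \cP$.
The multipliers of the convex combination give $\mu$.
\end{proof}

Ideal clutters need not have integral dual solutions.
In our case, these come from the following Hall-type theorem.

\begin{proposition}\label{prop:hall}
Let $\sigma$ be $\gamma$-balanced, and let $p_1,\dots,p_r \in \cP$ and $q_1,\dots,q_s \in \cN$ be lists, with repetitions allowed, such that
\begin{equation}\label{eq:hall}
  \sum_{j=1}^r \chi^X_{p_j} \le \sum_{l=1}^s \chi^X_{q_l} \qquad \text{for all } X \subseteq [n].
\end{equation}
Then there are pairwise disjoint $I_1,\dots,I_r \subseteq [s]$ with $p_j \subseteq \bigcup_{l \in I_j} q_l$ for all $j \in [r]$.
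\end{proposition}

\begin{proof}
Our induction splits monomials, which may create Property~\ref{B}.
We therefore prove the conclusion for a larger class of lists.
For $v \in \R^s_+$ and a monomial $m$, let
\[
  \rho_v(m) \define \min \Big\{ \sum_{l \in I} v_l : I \subseteq [s],\ m \subseteq \bigcup_{l \in I} q_l \Big\}.
\]
By~\eqref{eq:hall} for $|X| = 1$, every $p_j$ is contained in $\bigcup_l q_l$, so $\rho_v(p_j)$ is finite.
Note that if $\mu[q_l] \le v_l$ for all $l$, then $\mu[m] \le \rho_v(m)$ for all $m$.
Call a pair of lists of arbitrary monomials \emph{admissible} if it satisfies~\eqref{eq:hall} and
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} for each $j$, the sets $p_j \cap q_l$ with $l \in [s]$ form a laminar family;
\item\label{H2} for each $v \in \R^s_+$, there is $\mu \colon 2^{[n]} \to \R_+$ with $\mu[q_l] \le v_l$ for all $l$ and $\mu[p_j] = \rho_v(p_j)$ for all $j$.
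\end{enumerate}
The given lists satisfy~\ref{H1} by~\eqref{eq:laminar}.
For~\ref{H2}, choose $\Lambda > \sum_l v_l$.
Let $w_q \define \min\{v_l : q_l = q\}/\Lambda$ if $q \in \cN$ occurs in the second list, and $w_q \define 1$ otherwise.
The least $w$-weight of a cover of $p_j$ is $\rho_v(p_j)/\Lambda < 1$, so we can take $\Lambda$ times the distribution from Corollary~\ref{cor:round}.

For admissible lists, \ref{H2} and~\eqref{eq:hall} imply
\begin{equation}\label{eq:weighted}
  \sum_{j} \rho_v(p_j) = \sum_j \mu[p_j] \le \sum_l \mu[q_l] \le \sum_l v_l \qquad \text{for all } v \in \R^s_+ .
\end{equation}
We use induction on $\sum_j (2|p_j| - 1)$.
For $r = 0$ there is nothing to prove.

\medskip\noindent
\textbf{Case 1:} Some $p_j$ is contained in no $q_l$.\\
By~\ref{H1}, the maximal sets among the $p_j \cap q_l$ form a partition $m_1,\dots,m_k$ of $p_j$ with $k \ge 2$, and each $q_l$ meets at most one part.
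Hence $\rho_v(p_j) = \sum_h \rho_v(m_h)$ for all $v$.
Replace $p_j$ by $m_1,\dots,m_k$, which lowers the induction parameter by $k-1$.
We check that the new lists are admissible.

Property~\ref{H1} is clear.
For $\mu$ as in~\ref{H2}, we have $\mu[m_h] \le \rho_v(m_h)$ for all $h$ and $\sum_h \mu[m_h] \ge \mu[p_j] = \sum_h \rho_v(m_h)$.
So equality holds throughout, and~\ref{H2} is preserved.
Finally, given $X$, let $v_l \define \chi^X_{q_l}$.
Then $\chi^X_m \le \rho_v(m)$ for every monomial $m$.
Since the replacement does not change the left-hand side of~\eqref{eq:weighted}, the new lists satisfy~\eqref{eq:hall}.

We apply the induction hypothesis and let $I_j$ be the union of the index sets obtained for $m_1,\dots,m_k$.

\medskip\noindent
\textbf{Case 2:} Every $p_j$ is contained in some $q_l$.\\
Call $X$ \emph{tight} if it satisfies~\eqref{eq:hall} with equality, and let $t(m)$ be the number of tight sets that meet $m$.
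Then $\sum_j t(p_j) = \sum_l t(q_l)$.
After renumbering, $\tau \define t(p_1) = \max_j t(p_j)$ and $p_1 \subseteq q_1$.
Let $v_l \define \min\{t(q_l),\tau\}$.
If $p_j \subseteq \bigcup_{l \in I} q_l$, then $\sum_{l \in I} v_l$ is at least $\tau$ or equals $\sum_{l \in I} t(q_l)$.
In both cases it is at least $t(p_j)$.
With~\eqref{eq:weighted}, we obtain
\[
  \sum_l t(q_l) = \sum_j t(p_j) \le \sum_j \rho_v(p_j) \le \sum_l \min\{t(q_l),\tau\}.
\]
In particular, $t(q_1) \le \tau = t(p_1)$.
Since $p_1 \subseteq q_1$, the two monomials meet the same tight sets.

Delete $p_1$ and $q_1$ from the lists.
Tight sets remain tight, and the slack of any other set was at least one and drops by at most one.
So~\eqref{eq:hall} is preserved, and clearly so is~\ref{H1}.
In particular, the remaining $p_j$ can be covered without $q_1$.
Hence~\ref{H2} for the new lists follows from~\ref{H2} for the old ones by choosing $v_1 > \sum_{l \ge 2} v_l$.
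We apply the induction hypothesis and set $I_1 \define \{1\}$.
\end{proof}

\begin{proof}[Sufficiency proof for Theorem~\ref{thm:main}]
Assume~\ref{ii}, and let $a$ be integral and conforming.
Let $\delta \define \max_X a^\top \chi^X$, which is a nonnegative integer.
Form a list $p_1,\dots,p_r$ with $a_m$ copies of each $m$ with $a_m > 0$, and a list $q_1,\dots,q_s$ with $-a_m$ copies of each $m$ with $a_m < 0$.
Append $\delta$ copies of $[n]$ to the second list.
Since every nonempty $X$ meets $[n]$, the resulting lists satisfy~\eqref{eq:hall}.
Adding $[n]$ to $\cN$ keeps the pattern $\gamma$-balanced, as $[n]$ can be neither $q$ nor $q'$ in~\ref{A} and cannot occur in~\ref{B}.
So Proposition~\ref{prop:hall} gives disjoint index sets $I_1,\dots,I_r$, and we may take each of them inclusion-wise minimal.

We now add up inequalities of~\eqref{eq:sys}.
If $I_j$ contains an appended index, we take $w_{p_j} \le 1$.
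This happens at most $\delta$ times.
Every other $I_j$ indexes, without repetition, a minimal cover of $p_j$ with respect to $\sigma$.
This cover is derivable, and we take $w_{p_j} - \sum_{l \in I_j} w_{q_l} \le 0$, which is a sum of inequalities of~\eqref{eq:sys} by Lemma~\ref{lem:derive}.
For each $l \in [s]$ that does not occur in one of these cover inequalities, we take $-w_{q_l} \le 0$.

The sum is $a^\top w \le \delta'$ for some $\delta' \le \delta$.
Since some $\chi^X \in W(\cL)$ has value $\delta$, the LP optimum is $\delta = \delta'$, and our multipliers form an integral optimal dual solution.
This proves~\ref{iii} as well as the equation in~\ref{i} for integral $a$.
The equation extends to all conforming $a$ by scaling and continuity.
\end{proof}

\subsection{Necessity}

Both forbidden properties are detected by half-integral points that no linearization can cut off.

\begin{lemma}\label{lem:half}
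Let $I \subseteq [n]$ and let $F$ be a set of two-element subsets of $I$.
For every monomial $m$, let
\[
  \hat w_m \define \begin{cases}
    0 & \text{if } m \cap I = \varnothing,\\
    \tfrac12 & \text{if } |m \cap I| = 1 \text{ or } m \cap I \in F,\\
    1 & \text{otherwise.}
  \end{cases}
\]
Then $\hat w_m \le \sum_{m' \in \cC} \hat w_{m'}$ for every set $\cC$ of monomials with $m \subseteq \bigcup \cC$.
In particular, $\hat w$ restricts to a point of $W(\cL)$ for every linearization $\cL$.
\end{lemma}

\begin{proof}
We may assume $m \cap I \ne \varnothing$.
If two members of $\cC$ meet $I$, the right-hand side is at least $1$.
Otherwise, a single $m' \in \cC$ satisfies $m \cap I \subseteq m' \cap I$, which implies $\hat w_m \le \hat w_{m'}$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If $\sigma$ is not $\gamma$-balanced, then no linearization is exact for $\sigma$.
\end{lemma}

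\begin{proof}
It suffices to find $I$, $F$ and an inequality $a^\top w \le \beta$ with conforming $a$ that is violated by $\hat w$ and satisfied by all $\chi^X$ with $X \subseteq I$.
Indeed, subtracting a large multiple of $\sum_{i \notin I} w_{\{i\}}$ from the left-hand side makes the inequality valid for all $\chi^X$, while it remains conforming and violated by $\hat w$.

Suppose that~\ref{A} holds.
Choose $i_1 \in (p \cap q) \setminus q'$, $i_2 \in (p \cap q') \setminus q$ and $i_3 \in q \cap q'$.
Let $I \define \{i_1,i_2,i_3\}$ and $F \define \{\{i_1,i_3\},\{i_2,i_3\}\}$, and consider
\[
  w_p + w_{\{i_3\}} - w_q - w_{q'} \le 0 .
\]
Let $X \subseteq I$.
If $i_3 \in X$, then $X$ meets both $q$ and $q'$.
If $i_3 \notin X$ and $X$ meets $p$, then $X$ meets $q$ or $q'$.
So $\chi^X$ satisfies the inequality, whereas the left-hand side at $\hat w$ is $\frac12$.

Suppose that~\ref{B} holds.
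Here we use the classical odd cycle inequality~\cite{Padberg}.
Let $I \define \{i_1,\dots,i_k\}$, $F \define \{\{i_j,i_{j+1}\} : j \notin J\}$ and $g_j(w) \define 2w_{m_j} - w_{\{i_j\}} - w_{\{i_{j+1}\}}$.
For $X \subseteq I$, we have $g_j(\chi^X) = 1$ if $X$ contains exactly one of $i_j$ and $i_{j+1}$, and $g_j(\chi^X) = 0$ otherwise.
The former happens for an even number of indices $j$.
Since $|J|$ is odd, $\chi^X$ satisfies
\[
  \sum_{j \in J} g_j(w) - \sum_{j \notin J} g_j(w) \le |J| - 1 .
\]
On the other hand, $g_j(\hat w) = 1$ for $j \in J$ and $g_j(\hat w) = 0$ for $j \notin J$.
\end{proof}

\begin{proof}[Necessity proof for Theorem~\ref{thm:main}]
Assume~\ref{i}.
By Lemma~\ref{lem:necessary}, $\sigma$ is $\gamma$-balanced.
A cover inequality $w_p - w(\cQ) \le 0$ has conforming coefficients and holds for all $\chi^X$, so it is valid for $W(\cL)$.
Lemma~\ref{lem:derive} now gives~\ref{ii}.

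It remains to show that~\ref{iii} implies~\ref{i}.
Let $W'$ be the projection of $W(\cL)$ onto the coordinates in $\cS \cup \cT$.
Let $W''$ be the sum of $W'$ and the cone generated by the unit vectors $e_m$ for $m \in \cT^- \setminus \cT^+$ and the vectors $-e_m$ for $m \in \cT^+ \setminus \cT^-$.
Then $W''$ is a pointed rational polyhedron.
A linear objective $a$ is bounded above on $W''$ if and only if it conforms to $\sigma$, and then its maximum is that over $W(\cL)$.
By~\ref{iii}, this maximum is an integer whenever $a$ is integral.
By a theorem of Edmonds and Giles~\cite{EG}, a rational polyhedron on which every finite maximum of an integral objective is an integer is itself integral.
The vertices of $W''$ are therefore integral points of $W'$, and hence of the form $\chi^X$.
This proves~\ref{i}.
\end{proof}

\begin{remark}
The proofs also show that the flower relaxation~\cite{DK18} and the extended flower relaxation~\cite{Kha} are exact for $\sigma$ if and only if $\sigma$ is $\gamma$-balanced.
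Both contain the point $\hat w$ by Lemma~\ref{lem:half}.
If $\sigma$ is $\gamma$-balanced, both imply the inequalities of all minimal covers, since these consist of pairwise disjoint sets by~\eqref{eq:laminar}.
The sufficiency proof uses only these inequalities and the bounds.
\end{remark}

\section{Existence of Exact Linearizations}\label{sec:exist}

Only the derivability condition in Theorem~\ref{thm:main} depends on the linearization.
Although there may be exponentially many minimal covers, a small linearization derives all of them.
As in~\cite{HPW}, the additional monomials are intersections of targets, but we only intersect targets of opposite signs.

\begin{theorem}\label{thm:exist}
A sign pattern $\sigma$ admits an exact linearization if and only if it is $\gamma$-balanced.
In this case, one can construct in polynomial time an exact linearization $\cL^\star$ that has at most $\sum_{p \in \cT^+} (|p| - 2)$ monomials outside $\cS \cup \cT$ and in which every monomial is the resultant of at most two constraints.
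If $\cT^+ = \cT^-$, or if no member of $\cT^-$ is contained in a member of $\cT^+$, then $\cL^\star$ can be chosen simple.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:necessary}.
Let $\sigma$ be $\gamma$-balanced.
For $p \in \cT^+$, the family
\[
  \cI(p) \define \{p\} \cup \big( \{p \cap q : q \in \cN\} \setminus \{\varnothing\} \big)
\]
is laminar by~\eqref{eq:laminar} and contains the singletons of $p$.
It therefore forms a tree under inclusion, with at most $|p| - 1$ proper monomials.
The monomials of $\cL^\star$ are those in $\cS \cup \cT^- \cup \bigcup_{p \in \cT^+} \cI(p)$, which gives the claimed bound.

There are two kinds of constraints.
For a proper monomial $m \in \cI(p)$, let $\cC^+(m)$ consist of the maximal sets in $\{m \cap q : q \in \cN\} \setminus \{\varnothing,m\}$.
This definition does not depend on $p$.
By laminarity, $m \cap q = m \cap (p \cap q)$ is one of $\varnothing$, $m$ and $p \cap q$.
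So $\cC^+(m)$ is the set of children of $m$ in the tree $\cI(p)$, and its resultant is $m$.
For $q \in \cT^-$, let $\cC^-(q) \define \{p \cap q : p \in \cP\} \setminus \{\varnothing,q\}$.
This set contains the singletons of $q$, so its resultant is $q$.

Let $\cQ$ be a minimal cover of $p \in \cT^+$.
The sets $p \cap q$ with $q \in \cQ$ are nodes of the tree $\cI(p)$ and partition $p$.
We reach them from $p$ by down-nodes, using the constraints $\cC^+(m)$.
If $p \cap q \ne q$, one up-node using $\cC^-(q)$ leads from $p \cap q$ to $q$.
Thus $\cQ$ is derivable, and $\cL^\star$ is exact by Theorem~\ref{thm:main}.

A monomial has two constraints only if it lies in $\cT^-$ and is contained in a member of $\cT^+$.
If $\cT^+ = \cT^-$, we omit all constraints $\cC^-(q)$.
In this case $p \cap q \in \cI(q)$, so we can still get from $p \cap q$ to $q$ by up-nodes along the tree $\cI(q)$.
\end{proof}

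Hojny, Pfetsch and Walter~\cite{HPW} asked whether a set of targets without an integral simple linearization can have an integral non-simple one.
The case $\cT^+ = \cT^-$ shows that it cannot.

\begin{corollary}
A set $\cT$ of proper monomials admits an integral linearization if and only if it admits an integral simple one, and this holds if and only if $\cT$ is $\gamma$-acyclic.
\end{corollary}

Once signs are prescribed, the answer changes.

\begin{proposition}
The sign pattern of Example~\ref{ex:run} admits an exact linearization, but no exact simple one.
\end{proposition}

\begin{proof}
Property~\ref{A} fails since $|\cT^-| = 1$.
Consider a cycle as in~\ref{B}.
It cannot use $1234$.
If $k = 4$, it cannot use $123$ either, so $|J| = 4$.
If $k = 3$, it cannot contain both indices $2$ and $4$, so it contains $1$ and $3$, which must be joined by $123$.
The third index is then $4$, and $|J| = 2$.
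Hence the pattern is $\gamma$-balanced, and the linearization in Figure~\ref{fig:run} is exact.

In an exact simple linearization, Corollary~\ref{cor:simple}\,\ref{b} would give $123 \in \suc(1234)$ and $12, 23 \in \suc(123)$.
There would be a path from $1234$ to $\{2\}$ through $12$ and one through $23$.
They differ because $12$ and $23$ are incomparable, which contradicts Corollary~\ref{cor:simple}\,\ref{a}.
\end{proof}

In particular, this pattern is covered neither by~\cite{HPW} nor by~\cite{BCR}, and its hypergraph is not $\beta$-acyclic.
Conversely, the pattern $(\{123\},\{12,23\})$ has Property~\ref{A} although its hypergraph is $\beta$-acyclic.
Our class is thus incomparable with that of~\cite{DK24}.

\section{Algorithmic Consequences}\label{sec:alg}

\subsection{Optimization}

The sign pattern \emph{of} a vector $a$ consists of the proper monomials with positive coefficients and those with negative coefficients.
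To use Theorem~\ref{thm:exist}, one need not know in advance whether this pattern is $\gamma$-balanced.

\begin{theorem}\label{thm:opt}
There is a polynomial-time algorithm that, given a rational vector $a$, either returns an optimal solution of~\eqref{eq:poly} or correctly reports that the sign pattern of $a$ is not $\gamma$-balanced.
\end{theorem}

\begin{proof}
We test~\ref{A} by enumeration and stop if it holds.
Otherwise~\eqref{eq:laminar} holds, which is all that the construction of $\cL^\star$ requires.
By solving $n+1$ linear programs, we find a maximizer $w$ of $a^\top w$ over $W(\cL^\star)$ for which $(w_{\{1\}},\dots,w_{\{n\}})$ is lexicographically maximal.
If these coordinates are binary, then $w = \chi^X$ for some $X$, and $x_i \define 1 - w_{\{i\}}$ is optimal.

Otherwise we report that the pattern is not $\gamma$-balanced.
To justify this, note that for sufficiently small $\varepsilon > 0$, all maximizers of $a^\top w + \sum_i \varepsilon^i w_{\{i\}}$ over $W(\cL^\star)$ have the computed singleton coordinates.
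This objective is conforming.
If the pattern were $\gamma$-balanced, some $\chi^X$ would be a maximizer by Theorem~\ref{thm:exist}.
\end{proof}

\subsection{Testing a Given Linearization}

The conditions~\ref{a} and~\ref{b} of Corollary~\ref{cor:simple} are easy to check.
Unless $\mathsf{P} = \mathsf{NP}$, no efficiently checkable condition can replace derivability for non-simple linearizations, even if all signs are free.

\begin{theorem}
Deciding whether a linearization is exact for a sign pattern is $\mathsf{coNP}$-complete.
This remains true for patterns $(\cT,\cT)$ with $\gamma$-acyclic $\cT$, where exactness is integrality with respect to $\cT$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, failure of exactness is certified by an occurrence of~\ref{A} or~\ref{B}, or by a minimal cover that is not derivable.
The latter can be verified by linear programming due to Lemma~\ref{lem:derive}.

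For hardness, we reduce from deciding whether a formula in disjunctive normal form in variables $\xi_1,\dots,\xi_r$ is a tautology.
We may assume that $r \ge 2$ and that no term contains a variable twice.
We may also assume that, for each $j$, the formula has the \emph{special term} $\bigwedge_{h \ne j} \neg \xi_h$.
Indeed, we can test the $r+1$ assignments with at most one true variable directly, and if all of them satisfy the formula, adding the special terms does not change its truth values.

Take $3r$ distinct indices $b_j,c_j,d_j$ for $j \in [r]$, and let
\[
  u_j \define \{b_j,c_j\}, \qquad q_j \define u_j \cup \{d_j\}, \qquad p \define u_1 \cup \dots \cup u_r, \qquad \cT \define \{p,q_1,\dots,q_r\}.
\]
Since the $q_j$ are pairwise disjoint, $(\cT,\cT)$ is $\gamma$-balanced.
The linearization $\cL$ has the constraints $\{\{b_j\},\{c_j\}\}$ and $\{u_j,\{d_j\}\}$ for all $j$.
For each term $\theta$, it has a constraint $\cC_\theta$ that contains, for every $j$,
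\begin{itemize}[label=$\circ$]
\item the monomial $q_j$ if $\theta$ contains the literal $\xi_j$,
\item the singletons $\{b_j\}$ and $\{c_j\}$ if $\theta$ contains the literal $\neg \xi_j$, and
\item the monomial $u_j$ otherwise.
\end{itemize}
The resultant $m_\theta$ of $\cC_\theta$ contains $p$, and it equals $p$ for the special terms.
If $m_\theta \ne p$, we add the constraint consisting of $p$ and the singletons of $m_\theta \setminus p$.
The monomials of $\cL$ are the singletons and all resultants.

The minimal covers of $q_j$ are $\{q_j\}$, its singletons, and $\{p,\{d_j\}\}$.
All are derivable, the last one because a special term allows an up-node from $u_j$ to $p$.
The minimal covers of $p$ are $\{p\}$ and one cover $\cQ_\xi$ for each truth assignment $\xi$.
It contains $q_j$ if $\xi_j$ is true, and $\{b_j\}$ and $\{c_j\}$ otherwise.
By Theorem~\ref{thm:main}, it suffices to show that $\cQ_\xi$ is derivable if and only if $\xi$ satisfies some term.

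If $\xi$ satisfies $\theta$, we go up from $p$ to $m_\theta$, unless they are equal, and then down using $\cC_\theta$.
From each $u_j$ that appears, we go up to $q_j$ if $\xi_j$ is true, and down to its singletons otherwise.
This derives $\cQ_\xi$.

Now suppose that $\xi$ satisfies no term, and let $k$ be its number of true variables.
Define $w$ to be $1$ on all monomials containing $p$, to be $0$ on $\{b_j\}$, $\{c_j\}$ and $u_j$ whenever $\xi_j$ is false, and to be $1/(k+1)$ on all other monomials.
The only inequalities of~\eqref{eq:sys} that are not immediate are those of type~\eqref{eq:down} for the constraints $\cC_\theta$.
There, every true variable contributes at least $1/(k+1)$ to the right-hand side, and a literal of $\theta$ violated by $\xi$ contributes a further $1/(k+1)$.
Hence $w \in W(\cL)$.
Since $w_p = 1 > k/(k+1) = w(\cQ_\xi)$, Lemma~\ref{lem:derive} shows that $\cQ_\xi$ is not derivable.
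\end{proof}

\section{Outlook}

We do not know whether $\gamma$-balanced patterns can be recognized in polynomial time.
By Theorem~\ref{thm:opt}, this is not needed for optimization.
Both extreme cases are polynomial: $\cT^+ = \cT^-$ is the recognition of $\gamma$-acyclic hypergraphs~\cite{Fagin}, and $\cT^- = \varnothing$ is the recognition of balanced matrices~\cite{CCR}.

Our results determine what AND-constraints can achieve for a sign pattern.
Running intersection inequalities~\cite{DK21} and the formulations in~\cite{DK24,DK25} cut off some of the points of Lemma~\ref{lem:half}.
It would be interesting to characterize the sign patterns for which these relaxations are exact.
Their inequalities are not all of covering type, so Lehman's theorem does not apply directly.

\end{document}
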